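# Optimal Quantization Error of Integrate-and-Fire Time Encoding with a Dithered Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much an integrate-and-fire time encoding machine (IF-TEM) can gain over a classical analog-to-digital converter (ADC). Both use a memoryless $K$-level quantizer, both may add a fixed dither to the input, and neither feeds the quantizer output back. The inputs are bounded bandlimited (BL) signals, the circuits are noiseless, and the decoders are unrestricted. At a large oversampling factor $\lambda$, the best worst-case error of the classical ADC has order $1/(K\lambda)$. For an IF-TEM with mean firing rate $\lambda$ and peak firing rate $\Lambda$, in units of the Nyquist rate, it is shown to have order $1/(K\lambda\Lambda)$ whenever $2\le\lambda\le\Lambda\le2^{\lambda/C_0}$, where $C_0$ is an absolute constant. Thus, at equal bit rate and equal peak symbol rate, the mean squared error (MSE) decays as $\lambda^{-4}$ instead of $\lambda^{-2}$. A constant bias gains at most a constant factor. If exponentially short firing intervals are allowed, the IF-TEM attains the Kolmogorov entropy of the signal class to first order, even with one bit per firing. A gain of order $\Lambda$ is also attained for periodic finite-rate-of-innovation (FRI) signals with separated delays and amplitudes bounded above and below. No statistical model of the quantization error is used.

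**Index Terms.** Quantization, time encoding machine, integrate-and-fire, dither, bandlimited signals, minimax error.

## I. Introduction

An oversampled ADC with a memoryless quantizer uses its bits inefficiently. Doubling the sampling rate doubles the number of output bits, but it only halves the error, even with the best dither and decoder [1], [2]. The usual remedy is quantizer feedback, as in sigma-delta modulation, where the error can decay exponentially in the oversampling factor [3], [4].

An IF-TEM offers a different front end. It adds a bias to the input, integrates the sum, and fires whenever the integral has grown by a fixed amount [5]. The intervals between firings are then quantized one at a time. A basic question is whether a bit spent on such an interval is worth more than a bit spent on an amplitude.

Lazar and Tóth [6] obtained equal MSE bounds for time quantization and for amplitude quantization of nonuniform samples. Naaman, Bernardo, Cohen and Eldar [7] compared the IF-TEM with the uniform ADC and reported an advantage of about 8 dB for certain parameters. They model the quantization errors as independent and uniform, their bound decays as $K^{-2}\lambda^{-1}$, and they leave error bounds for FRI signals open. Later work compresses the intervals [8], adapts the bias to the input [9], and extends the MSE bound to shift-invariant spaces [10]. These results concern particular encoders and decoders. They do not identify the best performance of time encoding, or show whether its advantage can be unbounded.

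We settle these questions, within the ranges stated below, when each sampler may add a known waveform to its input. For the IF-TEM this means a time-varying bias fixed in advance, with the rest of the circuit unchanged. We make three contributions.

1. For every bias, quantizer and decoder, the worst-case error is at least of order $1/(K\lambda\Lambda)$. For a constant bias it is at least of order $1/(K\lambda)$, as for the classical ADC (Theorem 1).
2. An explicit periodic bias attains the order $1/(K\lambda\Lambda)$, uniformly in time and over all bounded BL inputs, when $2\le\lambda\le\Lambda\le2^{\lambda/C_0}$ (Theorem 2). The gain of time encoding is therefore, up to constants, the ratio of the Nyquist interval to the shortest allowed firing interval. The same machine attains this gain for well-separated periodic FRI signals (Theorem 4).
3. With an exponentially large peak rate, another periodic bias gives error $O(\lambda^2K^{8-\lambda})$ for integer $\lambda\ge17$ (Theorem 3). Theorem 1 shows that such a peak rate is necessary.

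Several earlier ideas are used. Counting threshold crossings to bound the error is due to Thao and Vetterli [1], who also found a $\lambda^{-4}$ MSE barrier for first-order sigma-delta modulation of periodic signals. Sweeping a deterministic dither through the signal is due to Cvetković and Daubechies [2]. Their bit stream can be compressed to give exponential accuracy, whereas we count raw output bits. The power of periodic folding before a memoryless quantizer is known from [11], [12], and Theorem 3 uses Gray's reflected code [13]. The new point is that the reset of the IF-TEM already supplies a folding, which an additive waveform can exploit to an extent set by the peak firing rate.

Section II formulates the problem. Section III proves the lower bounds, and Section IV gives the constructions and the comparison with the classical ADC. Section V treats FRI signals, and Section VI concludes.

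## II. Preliminaries and Problem Formulation

### A. BL Signals

We choose units in which the Nyquist interval and the amplitude bound equal $1$. Let $\mathcal B$ be the set of real signals with $|x(t)|\le1$ whose Fourier transform, as a distribution, is supported in $[-\pi,\pi]$. This class contains the finite-energy signals of [7]. It also contains persistent signals, for which a time-averaged error is meaningful.

If $H$ is entire of exponential type at most $\pi$, and is real and bounded on $\mathbb R$, then $H'(t)^2+\pi^2H(t)^2\le\pi^2\|H\|_\infty^2$ for real $t$ [14]. In particular,

$$\|H'\|_\infty\le\pi\|H\|_\infty. \tag{1}$$

It also follows that $\arccos(H/\|H\|_\infty)$ is $\pi$-Lipschitz. Hence, if every real number is within $\ell<1/2$ of a set $S$, then

$$\|H\|_\infty\le\sup_S|H|\,/\cos(\pi\ell). \tag{2}$$

### B. IF-TEM and Classical Sampler

Throughout, $K=2^N$ with $N\ge1$. A *$K$-level quantizer* has $K-1$ thresholds and returns the number of thresholds that do not exceed its input.

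A *classical ADC of rate $\lambda$* outputs $Q(x(t_n)+e_n)$. The dither values $e_n$ and the times $t_n$ are fixed in advance, and

$$\limsup_{R\to\infty}\frac{\#\{n:|t_n|\le R\}}{2R}\le\lambda. \tag{3}$$

An *IF-TEM* has a threshold $\theta>0$, which is the product $\kappa\delta$ of [7], and a bounded measurable bias $b(t)$ with $\inf b>1$. The bias does not depend on the input. If the integrator holds $\phi\in[0,\theta)$ at time $0$, the firing times $t_n$, $n\in\mathbb Z$, are defined by

$$F_x(t_n)=n\theta,\qquad F_x(t)=\phi+\int_0^t\big(b(u)+x(u)\big)\,du. \tag{4}$$

The output is $q_n=Q(T_n)$, where $T_n=t_{n+1}-t_n$. The machine has *mean rate* at most $\lambda$ if (3) holds for all inputs and states. It has *peak rate* at most $\Lambda$ if $T_n\ge1/\Lambda$ always. Both samplers thus emit at most $\lambda N$ bits per Nyquist interval on average.

### C. Problem Formulation

A decoder knows the sampler, the output sequence and, for the IF-TEM, the state $\phi$. It is not given the firing times. It may return any universally measurable estimate $\hat x$. We use the uniform error $\|x-\hat x\|_\infty$ and, as in [6], [7], the time-averaged MSE

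$$\varepsilon^2=\limsup_{R\to\infty}\frac1{2R}\int_{-R}^R|x(t)-\hat x(t)|^2dt.$$

Let $E_2(K,\lambda,\Lambda)$ be the infimum of $\sup_{x\in\mathcal B,\,\phi}\varepsilon$ over all decoders and all IF-TEMs with a $K$-level quantizer, mean rate at most $\lambda$ and peak rate at most $\Lambda$. Define $E_\infty$ in the same way using the uniform error, so that $E_2\le E_\infty$. The corresponding quantities for classical ADCs are $E_2^{\rm cl}(K,\lambda)\le E_\infty^{\rm cl}(K,\lambda)$. Our goal is to find their orders.

For upper bounds we use a *consistent* decoder, which returns any admissible signal that produces the observed output. A universally measurable choice exists by the Jankov–von Neumann selection theorem. It then suffices to bound the distance between two inputs $x,y$ with the same state and output. For such a pair, $s_n$ and $S_n$ denote the firing times and intervals of $y$, and

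$$H(t)=F_x(t)-F_y(t)=\int_0^t(x-y).$$

The function $H$ has exponential type at most $\pi$, with $H(0)=0$ and $|H'|\le2$. The letter $C$ denotes absolute constants that may change from line to line.

## III. Quantization Analysis

We first bound the accuracy that any dither and decoder can achieve. Part (a) of the following theorem is a version of the bound in [1], included for comparison.

**Theorem 1.** *There is an absolute constant $c_1>0$ such that the following hold for all $K$ and all $\Lambda\ge\lambda\ge1$.*

*(a) $E_2^{\rm cl}(K,\lambda)\ge c_1/(K\lambda)$.*

*(b) $E_2(K,\lambda,\Lambda)\ge c_1/(K\lambda\Lambda)$.*

*(c) If an IF-TEM has mean rate at most $\lambda$ and a Lipschitz bias with $|b'|\le Wb$, then every decoder has $\sup_{x,\phi}\varepsilon\ge c_1/(K\lambda(1+W))$. A constant bias corresponds to $W=0$.*

*Proof.* Let

$$\Phi(t)=\Big(\frac{\sin(\pi t/2)}{\pi t/2}\Big)^2,\qquad \Phi_m(t)=\Phi(t-2m).$$

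These functions have type $\pi$, and $\Phi_m(0)=0$ for integers $m\ne0$. Since $\Phi+|\Phi'|\le C(1+|t|)^{-2}$, there is an absolute $a_0>0$ with $a_0\sum_m|\Phi_m'|\le1/2$. For $0<a\le a_0$, consider the random input

$$x=v+a\sum_{m\ne0}\xi_m\Phi_m'\ \in\ \mathcal B.$$

Here $v$ is uniform on $[-1/2,1/2]$, each $\xi_m$ is uniform on $\{0,1\}$, and the state $\phi$ is uniform on $[0,\theta)$, all independently. Let $p_m$ be the probability that flipping $\xi_m$ changes at least one output symbol, and put

$$\bar p=\limsup_{M\to\infty}\frac1{2M}\sum_{0<|m|\le M}p_m.$$

We use the following lemma, proved in Appendix A. Its first part is Assouad's argument [15].

**Lemma 1.** *(i) Every decoder satisfies $\mathbb E[\varepsilon^2]\ge c_2a^2(1-\bar p)$, where $c_2>0$ is absolute.*

*(ii) Let $\mu$ be a measure with $\limsup_{R\to\infty}\mu([-R,R])/(2R)\le\lambda$. For all large $M$ and all $|r|\le M$,*

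$$\frac1{2M}\sum_{|m|\le M}\int\big(\Phi_m+|\Phi_m'|\big)(t+r)\,d\mu(t)\le C\lambda.$$

We show that $\bar p\le CaK\lambda$, $\bar p\le CaK\lambda\Lambda$ and $\bar p\le CaK\lambda(1+W)$ in the three cases. The theorem then follows from Lemma 1(i), on taking the largest $a\le a_0$ for which the relevant bound is at most $1/2$.

(a) Flipping $\xi_m$ moves the $n$th sample by $a|\Phi_m'(t_n)|$. Since $v$ has density $1$, we get $p_m\le aK\sum_n|\Phi_m'(t_n)|$. Apply Lemma 1(ii) to the counting measure of the sampling times.

(b) The measure $d\mu=(b+1)\,dt/\theta$ satisfies the hypothesis of Lemma 1(ii), by (3) for the input $x\equiv1$. Fix $m$ and all $\xi_l$ with $l\ne m$. Join the two inputs by the path

$$F_s(t)=\phi+vt+B(t)+s\Phi_m(t),\qquad 0\le s\le a,$$

where $B(t)=\int_0^tb+a\sum_{l\ne0,m}\xi_l\Phi_l(t)$.

Each $T_n$ is continuous in $s$. If the outputs at $s=0$ and $s=a$ differ, then some interval equals a quantizer threshold $\tau$ at some $s$. Necessarily $\tau\ge1/\Lambda$. The left endpoint $t$ of that interval satisfies

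$$F_s(t+\tau)-F_s(t)=\theta,\qquad F_s(t)\in\theta\mathbb Z.$$

Solving these equations gives $v=V(s,t)$ and $\phi\equiv U(s,t)\pmod\theta$, where

$$V=\frac{\theta-(B+s\Phi_m)(t+\tau)+(B+s\Phi_m)(t)}{\tau},\qquad U=-tV-B(t)-s\Phi_m(t).$$

The map $\Gamma=(V,U)$ is locally Lipschitz. Let $Z$ be the set of $(s,t)\in[0,a]\times\mathbb R$ with $|V|\le1/2$. For a given $(s,t)\in Z$, put

$$f(u)=V(s,t)+B'(u)+s\Phi_m'(u).$$

This is $b$ plus a member of $\mathcal B$, so $0<f\le b+1$. Almost everywhere,

$$V_s=-\frac{\Phi_m(t+\tau)-\Phi_m(t)}{\tau},\qquad V_t=-\frac{f(t+\tau)-f(t)}{\tau},$$

$$U_s=-tV_s-\Phi_m(t),\qquad U_t=-tV_t-f(t).$$

Therefore

$$\det D\Gamma=\frac{\Phi_m(t+\tau)f(t)-\Phi_m(t)f(t+\tau)}{\tau}. \tag{5}$$

By the area formula [16], the area of $\Gamma(Z)$ is at most $\int_Z|\det D\Gamma|$. Reducing the second coordinate modulo $\theta$ cannot increase area, and $(v,\phi)$ has density $1/\theta$. The threshold $\tau$ thus contributes to $p_m$ at most

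$$\frac1\theta\int_Z|\det D\Gamma|\le\frac a\tau\int\big[\Phi_m(t+\tau)+\Phi_m(t-\tau)\big]d\mu(t).$$

Summing over the thresholds $\tau\ge1/\Lambda$ and applying Lemma 1(ii) gives $\bar p\le CaK\lambda\Lambda$.

(c) By (1), we now have $|f'|\le(W+\pi)(b+1)$. Write the numerator of (5) as

$$f(t)\int_0^\tau\Phi_m'(t+r)\,dr-\Phi_m(t)\int_0^\tau f'(t+r)\,dr.$$

The contribution of each threshold $\tau>0$ is then at most

$$\frac a\tau\int_0^\tau\!\!\int\big[|\Phi_m'(t+r)|+(W+\pi)\Phi_m(t-r)\big]d\mu(t)\,dr.$$

Lemma 1(ii) gives $\bar p\le CaK\lambda(1+W)$. ∎

## IV. Reconstruction Error with Quantization

### A. A Bias That Attains the Lower Bound

Two nearby inputs produce firing sequences that are locally shifted copies of each other, with a shift proportional to $H$. Under a constant bias, such a shift leaves the intervals almost unchanged. A short tone in the bias makes two consecutive intervals record the cosine and sine of the firing phase. The quantizer sees this record if a constant offset first brings the intervals close to a threshold. We therefore sweep the offset once for each octave of tone frequency. The lengths of the sweeps grow geometrically, so their total length is of the same order as that of the last one.

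**Theorem 2.** *There are absolute constants $C_0,C$ such that, for all $K$ and all $2\le\lambda\le\Lambda\le2^{\lambda/C_0}$,*

$$\frac{c_1}{K\lambda\Lambda}\le E_2(K,\lambda,\Lambda)\le E_\infty(K,\lambda,\Lambda)\le\frac{C}{K\lambda\Lambda}.$$

*The upper bound is attained with a periodic bias bounded by $C\Lambda/\lambda$, a uniform quantizer with saturation, and any consistent decoder.*

*Proof.* The lower bound is Theorem 1(b). Let $\gamma>0$ be a sufficiently small absolute constant, and set

$$C_0=\frac{100}{\gamma^3},\quad g=\frac{100}\lambda,\quad \tau=\frac2\Lambda,\quad \theta=\frac g{\gamma^2},\quad \beta=\frac\theta\tau.$$

The hypothesis implies $\lambda\ge C_0$. Hence $50\tau\le g\le\gamma^3$ and $\gamma^2\beta\ge50$. For $j\ge0$, define

$$\omega_j=\frac{(2^{j+1}+\frac12)\pi}{\tau},\qquad \eta_j=\frac\beta{\omega_j},\qquad r_j=\frac{\gamma^2\eta_j}{\tau}=\frac g{\omega_j\tau^2}.$$

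Then $\omega_j\tau\equiv\pi/2\pmod{2\pi}$ and $9/5\le\omega_{j+1}/\omega_j\le2$. Also $r_0>1$ and $\theta=\frac52\pi\eta_0$. Let $J$ be the largest index with $\omega_J\le\gamma/\tau^2$. It satisfies

$$r_J\ge\frac g\gamma,\qquad \eta_J\le\frac{400}{\gamma^3\lambda\Lambda},\qquad J+1\le\log_2\Lambda\le\frac{\gamma^3}g. \tag{6}$$

*The bias.* The $i$th *slot* is $[ig,ig+10\tau]$, for $i\in\mathbb Z$. Outside the slots, $b=2$. Each slot carries a *probe* $(p,j)$ with $|p|\le1$ and $0\le j\le J$, which means that on the slot

$$b(t)=\beta+p+\gamma\beta\cos\big(\omega_j(t-ig)\big).$$

The probe is *tuned* to $x$ if $|p+x(t)|\le r_j$ throughout the slot.

Every even slot carries $(0,0)$, which is tuned to all inputs. The odd slots run periodically through the sweeps $0,1,\dots,J$. Sweep $j$ consists of the probes $(p,j)$ with $p$ going from $-1$ to $1$ in $\lceil8/r_j\rceil$ equal steps. By (6), the period $P$ of this pattern satisfies

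$$P\le2g\sum_{j=0}^J\Big(\frac8{r_j}+2\Big)\le2g\Big(\frac{18}{r_J}+2(J+1)\Big)\le40\gamma. \tag{7}$$

We have $b+1\le2\beta=100\Lambda/(\gamma^2\lambda)$, so $T_n\ge\tau/2=1/\Lambda$. Over $[ig,(i+1)g]$, the function $F_x$ grows by at most $20\theta+3g\le21\theta$. The mean rate is thus at most $21/g<\lambda$.

*The quantizer.* Divide $[\tau-3\gamma/\omega_J,\ \tau+3\gamma/\omega_J]$ into $K$ equal cells and extend the two outer cells to infinity. Since $K$ is even, $\tau$ is a threshold.

The effect of one probe is given by the next lemma, proved in Appendix B.

**Lemma 2.** *Let $x,y\in\mathcal B$ have the same state, and let a slot carry a probe $(p,j)$ tuned to both. Suppose that $Q(T_n)=Q(S_n)$ whenever both $n$th intervals lie in the slot. Suppose also that $|H-h|\le16\gamma^2|h|$ on the slot, for a number $h$ with $0<|h|\le4.2\eta_j$. Then $|h|<2\eta_j$. If $j=J$, then also $|h|\le12\eta_J/K$.*

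The theorem follows from the case $I=\mathbb R$ of Lemma 3. The other case is used in Section V.

**Lemma 3.** *Let $x,y\in\mathcal B$ have the same state. Either let $I=\mathbb R$, or let $I=[0,T]$ with $T\ge2$ and suppose that $x,y$ are $T$-periodic. If $Q(T_n)=Q(S_n)$ whenever both $n$th intervals lie in $I$, then $\|x-y\|_\infty\le C/(K\lambda\Lambda)$.*

We prove Lemma 3 in three steps.

*Step 1: timing errors do not accumulate.* Suppose that $|H(t^*)|=3\eta_0$ for some $t^*\in I$, and put $h=H(t^*)$. Take a subinterval of $I$ of length $3g$ that contains $t^*$. It contains an even slot, on which

$$|H-h|\le6g=5\pi\gamma^2|h|.$$

This contradicts Lemma 2. Since $H(0)=0$, continuity gives $\eta:=\sup_I|H|\le3\eta_0$. Moreover,

$$\|x-y\|_\infty=\|H'\|_\infty\le7\eta. \tag{8}$$

For $I=\mathbb R$ this follows from (1). In the periodic case, apply (1) to the periodic function $H(t)-tH(T)/T$, which is bounded by $2\eta$. We may assume $\eta>0$.

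*Step 2: some probe is tuned.* Let $j\le J$ be the smallest index with $\eta\ge2.1\eta_j$, and let $j=J$ if there is none. In all cases $\eta\le4.2\eta_j$.

Choose a subinterval of $I$ of length $2P$ containing a point where $|H|\ge0.98\eta$. By (7) and (8), $|H|\ge0.96\eta$ on this subinterval. It contains a complete sweep $j$.

Along the sweep, the value of $p+x$ at the start of each slot goes from nonpositive to nonnegative. By (1), its increments have size at most $r_j/4+2\pi g$. Hence, throughout some slot of the sweep,

$$|p+x|\le r_j/4+3\pi g\le r_j/2,$$

where we used $g\le\gamma r_j$. By (8),

$$|x-y|\le30\eta_j=30\tau r_j/\gamma^2\le r_j/2.$$

The probe in this slot is therefore tuned to both inputs.

*Step 3: conclusion.* Let $h$ be the value of $H$ at the start of this slot. On the slot, $|H-h|\le70\tau\eta\le16\gamma^2|h|$. Lemma 2 gives $0.96\eta<2\eta_j$, so $\eta<2.1\eta_j$. By the choice of $j$, this forces $j=J$. Lemma 2 now gives $0.96\eta\le12\eta_J/K$, and (6) and (8) complete the proof. ∎

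For $K=2$, the only threshold is $\tau$. The same bias therefore gives error $O(1/(\lambda\Lambda))$ with any quantizer that has $\tau$ among its thresholds.

### B. Exponential Accuracy Without Quantizer Feedback

We next concentrate almost all firings in short bursts, spaced slightly less than a Nyquist interval apart. The integral of the input is nearly constant during a burst. We shape the bias so that each firing outputs one more digit describing that integral.

**Theorem 3.** *For all $K$ and every integer $m\ge11$, there is an IF-TEM with a periodic bias, a uniform quantizer with saturation, mean rate at most $m+6$ and peak rate at most $14m^2K^{m+1}$, for which every consistent decoder satisfies*

$$\|x-\hat x\|_\infty\le350\,m^2K^{2-m} \tag{9}$$

*for all $x\in\mathcal B$ and all states. Consequently, for all $\Lambda\ge\lambda\ge17$,*

$$E_\infty(K,\lambda,\Lambda)\le C\lambda^4K^{12}\max\{\Lambda^{-1},K^{-\lambda}\}. \tag{10}$$

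*Proof.* In this construction we set

$$\theta=4,\quad \nu=K^{-m},\quad \Delta=\frac{\nu}{2(m+1)K},\quad \tau=\frac{2\Delta}{3(m+4)},\quad P=\frac{m+5}{m+6}.$$

Let $z(w)=\operatorname{dist}(w,2\mathbb Z)$, and define

$$D(u)=\min\{K-1,\lfloor Kz(K^u)\rfloor\},\qquad G(u)=\frac1\nu\int_{u-\nu}^uD,\qquad \rho(u)=\sum_{i\ge1}G(u-i).$$

The function $G$ vanishes for $u\le-1$ and is $(K/\nu)$-Lipschitz. Thus $\rho(u+1)-\rho(u)=G(u)$, and $\Delta|\rho'|\le1/2$ on $[-3,m+1]$. On this interval, put

$$\sigma(u)=\tau\big(u+3+\Delta\rho(u)\big).$$

Then $\sigma(-3)=0$, $\tau/2\le\sigma'\le3\tau/2$ and $\sigma(m+1)\le\Delta$. For $-3\le u\le m$,

$$\sigma(u+1)-\sigma(u)=\tau\big(1+\Delta G(u)\big). \tag{11}$$

Let $b$ be $P$-periodic, equal to $\theta(\sigma^{-1})'$ on the *burst* $[0,\sigma(m+1)]$ and to $2$ on the rest of the period. The quantizer rounds $(T_n/\tau-1)/\Delta$ to the nearest element of $\{0,\dots,K-1\}$.

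In one period, $F_x$ grows by at most $\theta(m+4)+3\le\theta(m+5)$, so the mean rate is at most $m+6$. Since $b+1\le3\theta/\tau$, the peak rate is at most

$$3/\tau=9(m+1)(m+4)K^{m+1}\le14m^2K^{m+1}.$$

The following lemma is proved in Appendix C.

**Lemma 4.** *Let $x,y\in\mathcal B$ have the same state and output. If $|H(jP)|\le4$ for some $j\in\mathbb Z$, then $|H(jP)|\le68mK^{2-m}$.*

For $m\ge11$, the latter bound is less than $2$. Since $H(0)=0$, $|H'|\le2$ and $P<1$, induction in both directions shows that it holds for every $j$. In particular, $H$ is bounded. We have $\cos(\pi P/2)\ge1/(m+6)$, so (1) and (2) give

$$\|x-y\|_\infty\le68\pi m(m+6)K^{2-m}\le350m^2K^{2-m}.$$

To obtain (10), take the largest integer $m$ with $11\le m\le\lambda-6$ and $14m^2K^{m+1}\le\Lambda$. By maximality, either $m>\lambda-7$ or $K^{-m}<14\lambda^2K^2/\Lambda$. In both cases (9) implies (10). If no such $m$ exists, then $\Lambda<1694K^{12}$, and the decoder $\hat x=0$ suffices. ∎

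### C. Comparison with the Classical Method

Theorem 1(a) is attained for $\lambda\ge16$ by a ramp dither, in the spirit of [2]. Sample at the times $n/\lambda$, and let the dither rise linearly from $-2$ to $2$ over each block of $\lfloor\lambda/4\rfloor+1$ samples. Consecutive dithered samples in a block differ by at most $w=25/\lambda$. Quantize $[-w,w]$ into $K$ equal cells, with saturation.

In each block, the dithered samples of two inputs with the same output change sign at the same place. There they lie in $[-w,w]$ and in the same cell, so they differ by at most $2w/K$. Applying (2) with $\ell=5/16$ gives $E_\infty^{\rm cl}\le100/(K\lambda)$.

The results for large $\lambda$ are collected below. Each line holds for both error measures.

| Sampler with $\lambda N$ bits per Nyquist interval | Optimal worst-case error |
|---|---|
| Classical ADC, best dither | $\asymp 1/(K\lambda)$ |
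| IF-TEM, constant bias | $\gtrsim 1/(K\lambda)$ |
| IF-TEM, best bias, $\Lambda=\lambda$ | $\asymp 1/(K\lambda^2)$ |
| IF-TEM, best bias, $\lambda\le\Lambda\le2^{\lambda/C_0}$ | $\asymp 1/(K\lambda\Lambda)$ |
| IF-TEM, best bias, $\lambda\le\Lambda\le K^\lambda$ | $1/\Lambda$, within a factor $(K\lambda)^{O(1)}$ |

When $\Lambda=\lambda$, the bias is bounded by an absolute constant, and no firing interval is shorter than the sampling period of the uniform ADC. Even then, the advantage of the IF-TEM grows asymptotically by 6 dB per doubling of the oversampling factor.

The $\epsilon$-entropy of $\mathcal B$ in the uniform norm is $(1+o(1))\log_2(1/\epsilon)$ bits per Nyquist interval as $\epsilon\to0$ [17]. By (9), for any fixed $N$ the IF-TEM reaches accuracy $\epsilon$ with $\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$ raw bits per Nyquist interval. It thus matches the entropy to first order. By Theorem 1(b), accuracy $\epsilon$ requires $\Lambda\ge c_1/(K\lambda\epsilon)$, so the short intervals cannot be avoided.

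## V. IF-TEM for FRI Signals

Consider a $T$-periodic stream of $L$ pulses of known shape, with real amplitudes $a_\ell$ and delays $d_\ell$. As in [7], [18], a sum-of-sincs kernel retains finitely many harmonics, here those with $|k|\le L$. We choose units with $T=2L$. The sampler input is

$$x(t)=\sum_{|k|\le L}h_k\Big(\sum_{\ell=1}^La_\ell e^{-2\pi\mathrm ikd_\ell/T}\Big)e^{2\pi\mathrm ikt/T},$$

where the known coefficients $h_k=\overline{h_{-k}}$ are assumed nonzero. Let $\Theta$ be the compact parameter set defined by

$$a_{\min}\le|a_\ell|\le a_{\max},\qquad d_1\ge0,\qquad d_{\ell+1}-d_\ell\ge d_{\min},\qquad d_L\le T-d_{\min},$$

with $0<a_{\min}<a_{\max}$ and $0<d_{\min}<2$. The kernel is scaled so that $x\in\mathcal B$ for all parameters in $\Theta$.

**Theorem 4.** *Let $2\le\lambda\le\Lambda\le2^{\lambda/C_0}$, and consider the IF-TEM of Theorem 2. The state and the at most $\lambda T$ symbols of the intervals inside $[0,T]$ determine all amplitudes and delays to within $C'/(K\lambda\Lambda)$. Here $C'$ depends only on $\Theta$ and the $h_k$. In contrast, any classical ADC that takes at most $\lambda T$ samples of $x$, with any dither and decoder, has worst-case amplitude error at least $(a_{\max}-a_{\min})/(2K\lambda T)$.*

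*Proof.* The number of intervals inside $[0,T]$ is at most $21(T/g+1)\le\lambda T$. By Lemma 3, two parameter vectors with the same data give signals within $C/(K\lambda\Lambda)$ of each other. The same bound holds for their Fourier coefficients.

The map from $\Theta$ to these coefficients is injective. Indeed, a nonzero combination of at most $2L$ distinct exponentials cannot vanish at $2L+1$ consecutive values of $k$. Its differential is injective by the confluent Vandermonde determinant, since $a_\ell\ne0$. A smooth map with these two properties on a compact set has a Lipschitz inverse there. This proves the first claim.

For the classical ADC, vary only $a_1\in[a_{\min},a_{\max}]$. Each sample is affine in $a_1$, so the output changes at no more than $(K-1)\lambda T$ points. It is therefore constant on an open interval of length at least $(a_{\max}-a_{\min})/(K\lambda T)$. The worst-case error is at least half this length. ∎

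## VI. Conclusion

With a memoryless quantizer and a fixed dither, time encoding improves on amplitude sampling by a factor of the order of the peak firing rate $\Lambda$, for $2\le\lambda\le\Lambda\le2^{\lambda/C_0}$. A constant bias cannot give an unbounded gain. With exponentially short intervals, the IF-TEM reaches the entropy of bounded BL signals to first order.

These are limits of an ideal circuit. The constants are large and have not been optimized, and we make no claim about decoding complexity. The bias must be known accurately and acts as a time reference. In Theorem 2 it contains frequencies of order $\Lambda^2$. The optimal error under circuit noise or a bandwidth constraint on the bias remains open.

## Appendix

### A. Proof of Lemma 1

(i) Clipping $\hat x$ to $[-1,1]$ does not increase the error, so assume $|\hat x|\le1$. Condition on all random variables except $\xi_m$. If its two values give the same output, they give the same $\hat x$. The average of $|x-\hat x|^2$ over the two values is then at least $a^2|\Phi_m'|^2/4$. Hence

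$$\mathbb E\int_{2m-1}^{2m+1}|x-\hat x|^2\ge(1-p_m)\frac{a^2}4\int_{-1}^1|\Phi'|^2.$$

Sum over $0<|m|\le M$ and divide by $4M+2$. The time averages are bounded by $4$, so the reverse Fatou lemma gives the claim.

(ii) The sum $\sum_{|m|\le M}(\Phi_m+|\Phi_m'|)(t+r)$ is at most $C$ everywhere, and at most $CM/t^2$ for $|t|>6M$. For large $M$, we have $\mu([-R,R])\le3\lambda R$ for all $R\ge6M$. Splitting $|t|>6M$ into dyadic ranges shows that the integral of the sum is at most $C\lambda M$. ∎

### B. Proof of Lemma 2

Move the time origin to the start of the slot, and write $\omega=\omega_j$ and $\zeta=h/\eta_j$. The constants in $O(\cdot)$ are absolute and do not depend on $\gamma$.

Since $\gamma^2\beta\ge50$, both $b+x$ and $b+y$ equal $\beta(1+\gamma\cos\omega t+O(\gamma^2))$ on the slot. Thus $F_x$ and $F_y$ grow by more than $\theta$ over every subinterval of length $1.2\tau$. We can therefore choose consecutive firings $t_n,t_{n+1},t_{n+2}\in[2\tau,6\tau]$. For these indices, (4) gives

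$$F_y(s_i)-F_y(t_i)=H(t_i). \tag{12}$$

As $|H(t_i)|\le5\eta_0<\theta$, we have $|s_i-t_i|\le1.2\tau$. So $s_n,s_{n+1},s_{n+2}$ also lie in the slot.

Put $\zeta_i=\omega(s_i-t_i)$. Multiplying (12) by $\omega/\beta$ gives

$$\zeta_i+\gamma\big[\sin(\omega t_i+\zeta_i)-\sin\omega t_i\big]+O(\gamma^2|\zeta_i|)=\zeta+O(\gamma^2|\zeta|).$$

It follows first that $\zeta_i=\zeta+O(\gamma|\zeta|)$, and then that

$$\zeta_i=\zeta-2\gamma\sin(\zeta/2)\cos(\omega t_i+\zeta/2)+O(\gamma^2|\zeta|). \tag{13}$$

For $i=n,n+1$, multiply the identity $\int_{t_i}^{t_{i+1}}(b+x)=\beta\tau$ by $\omega/\beta$. Because the probe is tuned, the term containing $p+x$ has size at most $1.2\tau r_j/\eta_j=1.2\gamma^2$. Hence

$$\omega(T_i-\tau)=-\gamma(\sin\omega t_{i+1}-\sin\omega t_i)+O(\gamma^2). \tag{14}$$

In particular,

$$\omega|T_i-\tau|\le3\gamma,\qquad \omega t_{i+1}\equiv\omega t_i+\frac\pi2+O(\gamma)\pmod{2\pi}. \tag{15}$$

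Let $\psi=\omega t_n+\pi/4$. Substituting (15) into (14) gives

$$\omega\,(T_n-\tau,\ T_{n+1}-\tau)=\sqrt2\,\gamma\,(-\cos\psi,\ \sin\psi)+O(\gamma^2).$$

The same relations hold for $y$, with $\psi$ replaced by $\psi+\zeta+O(\gamma)$. Taking the inner product of the two vectors yields

$$\omega^2\sum_{i=n}^{n+1}(T_i-\tau)(S_i-\tau)=2\gamma^2\cos\zeta+O(\gamma^3).$$

If $2\le|\zeta|\le4.2$, then $\cos\zeta\le-0.4$ and the sum is negative. Some $T_i$ and $S_i$ then lie strictly on opposite sides of the threshold $\tau$, contrary to the hypothesis. Hence $|\zeta|<2$.

Now let $j=J$ and $\chi=\omega t_n+\zeta/2$. By (15), the three cosines in (13) equal $\cos\chi$, $-\sin\chi$ and $-\cos\chi$, up to $O(\gamma)$. The larger of their two successive differences has size $|\sin\chi|+|\cos\chi|\ge1$, up to $O(\gamma)$. Also $2|\sin(\zeta/2)|\ge0.8|\zeta|$, and $\omega(S_i-T_i)=\zeta_{i+1}-\zeta_i$. So for some $i\in\{n,n+1\}$,

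$$\omega|S_i-T_i|\ge\big(0.8\gamma-O(\gamma^2)\big)|\zeta|\ge\gamma|\zeta|/2.$$

By (15) and its analogue for $y$, both intervals lie in the unsaturated range of the quantizer. They have the same symbol, so $\omega|S_i-T_i|\le6\gamma/K$. This gives $|\zeta|\le12/K$. ∎

### C. Proof of Lemma 4

We first identify the symbols in the burst that starts at $jP$. Put $\alpha=-3-F_x(jP)/4$ and $u(t)=\sigma^{-1}(t-jP)$. During the burst,

$$\frac{F_x(t)}4=u(t)-\alpha+\frac14\int_{jP}^tx.$$

The burst lasts at most $\Delta$, and $u(t)$ runs from $-3$ to $m+1$. So if $\alpha+n\in(-2,m-1]$, both $t_n$ and $t_{n+1}$ lie in the burst. The values $u_n=u(t_n)$ then satisfy

$$|u_n-\alpha-n|\le\Delta/4,\qquad |u_{n+1}-u_n-1|\le\Delta/4.$$

By (11) and $\sigma'\le3\tau/2$, the number $(T_n/\tau-1)/\Delta$ is within $3/8$ of $G(u_n)$. Hence $q_n$ is an integer between the minimum and maximum of $D$ on $[u_n-\nu,u_n]$. Since $z(K^u)$ is continuous, $D$ takes every such value on that interval. There is therefore a point $u_n^*$ with

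$$|u_n^*-\alpha-n|\le2\nu,\qquad z(K^{u_n^*})\in\Big[\frac{q_n}K,\frac{q_n+1}K\Big]. \tag{16}$$

The same holds for $y$, with $\alpha'=\alpha+H(jP)/4$ in place of $\alpha$.

Since $|\alpha-\alpha'|\le1$, there is an integer $n_0$ with $\alpha+n_0,\ \alpha'+n_0\in(-2,0]$. For $0\le i\le m$, put

$$w_i=z(K^{\alpha+n_0+i}),\qquad w_i'=z(K^{\alpha'+n_0+i}).$$

For $i<m$, (16) shows that $w_i$ and $w_i'$ lie within

$$K^i(K^{2\nu}-1)\le\delta_i:=4K^i\nu\ln K$$

of a common cell $[k/K,(k+1)/K]$.

The map $w\mapsto z(Kw)$ sends $w_i$ to $w_{i+1}$ and $w_i'$ to $w_{i+1}'$. It is $K$-Lipschitz, and on each cell it multiplies distances by exactly $K$. Projecting $w_i$ and $w_i'$ onto the common cell gives

$$|w_i-w_i'|\le K^{-1}|w_{i+1}-w_{i+1}'|+4\delta_i.$$

Iterating and using $|w_m-w_m'|\le1$, we obtain

$$|w_0-w_0'|\le K^{-m}(1+16m\ln K).$$

Finally, $w_0=K^{\alpha+n_0}$ and $w_0'=K^{\alpha'+n_0}$, and the derivative of $K^u$ is at least $K^{-2}\ln K$ on $(-2,0]$. Thus $|\alpha-\alpha'|\le17mK^{2-m}$, which is the claim. ∎
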